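# Streaming logistic regression with standardized data whose means and variances change arbitrarily at each batch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a binary logistic model with standardized explanatory variables when the expectation and the variance of each variable change arbitrarily from one data batch to the next. With batches of fixed size, these quantities cannot be estimated consistently. We prove that the regression parameter can still be estimated at the rate $n^{-1/2}$ from $n$ batches of six observations, if the standardized variables are bounded and non-degenerate, their law being otherwise unknown. Five observations are enough if every variable is correlated with the response. In both cases, under a condition on near ties, polylogarithmically many running means suffice. With a single bounded variable, four observations are enough for the slope, whereas two do not even allow consistency.

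## 1 Introduction

In online learning, an estimate is updated whenever a batch of data arrives, and the batch is then discarded. The explanatory variables are commonly standardized with running estimates of their expectations and variances. Duarte et al. (2018) studied this method for linear regression, and Lalloué et al. (2019) proved its almost sure convergence for constrained logistic regression with i.i.d. data. The latter authors also propose it for a fixed logistic model in the standardized variables when expectations and variances vary with time, provided that these can be estimated online.

Is this proviso necessary? Suppose that every batch has its own unknown origin and unit for each variable, as when it comes from a different uncalibrated instrument. First, past batches say nothing about the present one, which is the situation of Neyman and Scott (1948). Second, the conditional likelihood of matched pairs (Breslow and Day, 1980) removes the origins but not the units. Third, standardizing within the batch (Ioffe and Szegedy, 2015) leaves a bias, as discussed by Chiley et al. (2019). We show that, for bounded variables, the proviso can nevertheless be dropped with no loss in the rate.

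The closest earlier work concerns the recovery of a univariate law, up to location and scale, from small samples (Petrov, 1956). Prokhorov (1965) showed that samples of size six determine it under regularity conditions; see Zinger and Kagan (1976) for other conditions and Zinger (1979) for stability in the Lévy distance. We treat several variables with a response, obtain the parametric rate without any smoothness, and use the logistic link to go down to four observations.

Our main tool is a multiplicative deconvolution with unknown noise. Brenner Miguel et al. (2021) obtain parametric rates for certain functionals when the noise law is known and its Mellin transform does not vanish; see Johannes and Siebel (2026) for an unknown noise law. For additive repeated measurements with unknown noise, Capitao-Miniconi et al. (2024) allow zeros and estimate a characteristic function near the origin at the rate $n^{-1/2+\varepsilon}$. Like them, we minimize a cross-product criterion, an idea also used in blind channel identification (Xu et al., 1995). To our knowledge, the exact rate $n^{-1/2}$ of Lemma 1, with no condition on the transforms, is new, as is the stability result of Lemma 2.

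## 2 Study of an invariant process

### 2.1 Model and assumptions

Let $A'$ be the transpose of $A$ and $h(u)=e^u/(1+e^u)$. Suppose that $(Z,S)$ is a random vector in $\mathbb R^p\times\{0,1\}$ with $E[Z^l]=0$ and $\mathrm{Var}[Z^l]=1$ for $l=1,\dots,p$, and

$$P(S=1\mid Z)=h(\beta'Z+\beta_0),\qquad \theta=(\beta'\ \beta_0)'.$$

Let $(Z_j,S_j)$ be i.i.d. copies. At step $n$ we observe $(R_j,S_j)$ for $j$ in a new set $I_n$ of $m$ indices, where

$$R_j^l=\mu_n^l+\sigma_n^lZ_j^l .$$

The numbers $\mu_n^l\in\mathbb R$ and $\sigma_n^l>0$, called the *drift*, are unknown and unrestricted. They may even depend on the data. Larger batches can be cut into groups of size $m$.

Number the observations of a batch from $1$ to $m$. Let $D_{ij}=Z_i-Z_j$ and $D=D_{12}$. For a given $B\ge2$, let $\mathcal M(B)$ be the set of models such that:

- **(H1)** $|Z^l|\le B$ for all $l$, $\|\theta\|\le B$, and the eigenvalues of $E[ZZ']$ are at least $1/B$;
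- **(H2)** $E\big[\prod_l|D^l|\big]\ge1/B$.

A model belongs to some $\mathcal M(B)$ as soon as $Z$ is bounded, its components satisfy no affine relation, and its support contains two points differing in every coordinate.

The estimators may use $B$. The letters $c,C$ denote positive constants depending only on $B$ and $p$, and $\|\cdot\|_4$ is the $L^4$ norm of a random variable or vector.

### 2.2 Definition of the process

For $k\in\mathbb N^p$, let $|k|=\sum_l k_l$, $|D|^k=\prod_l|D^l|^{k_l}$ and $M(k)=E[|D|^k]$, with $M(0)=1$.

A *statistic of degree* $k\ne0$ is a function $f$ of the first $m-2$ observations of a batch which is translation invariant, is multiplied by $\prod_l(\sigma^l)^{k_l}$ when each variable $l$ is multiplied by $\sigma^l>0$, and satisfies $|f|\le(2B)^{|k|}$ on standardized data. We estimate

$$\rho(f)=E[f]/M(k).$$

Treating positive and negative parts separately, suppose $f\ge0$. Let

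$$X=f,\qquad Y=|D_{12}|^k,\qquad T=|D_{m-1,m}|^k,$$

and let $X_n,Y_n,T_n$ be their values in batch $n$. With the convention $0^{it}=0$ for all real $t$, recursively define

$$\xi_n(t)=\xi_{n-1}(t)+\tfrac1n\big(X_n^{it}T_n^{-it}-\xi_{n-1}(t)\big),\qquad 
\zeta_n(t)=\zeta_{n-1}(t)+\tfrac1n\big(Y_n^{it}T_n^{-it}-\zeta_{n-1}(t)\big).$$

The drift multiplies $X_n,Y_n,T_n$ by a common factor. Hence $\xi_n$ and $\zeta_n$ can be computed from the raw data and do not depend on the drift.

Let $\varphi_U(t)=E[U^{it}]$, $w(dt)=dt/(\pi(1+t^2))$, and let $\|\cdot\|_w$ be the norm of $L^2(w)$. A *candidate* consists of a number $a$ and the laws of two variables $U,V$ with values in $[0,a]$ and $E[V]=1$. Define

$$Q=\|\varphi_U\zeta_n-\varphi_V\xi_n\|_w,\qquad J=a\,(Q+n^{-1/2}).$$

Choose a candidate with $J\le2\inf J$ and set $\hat\rho_n(f)=E[U]$. For fixed $a$, the problem is convex in the two laws. Approximate minimizers are made measurable by taking the first suitable element of a fixed countable dense family.

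The estimators below are functions of such ratios and of empirical frequencies. They are specified in Section 3.

### 2.3 Convergence

**Theorem 1** *Suppose that the model belongs to $\mathcal M(B)$ and that either*

*(a) $m\ge6$, or*

*(b) $m\ge5$ and $|\mathrm{Cov}(S,Z^l)|\ge1/B$ for all $l$.*

*Then there is an estimator $\hat\theta_n$ such that, for every drift,*

$$\|\hat\theta_n-\theta\|_4\le C\,n^{-1/2}.$$

*In particular, $\hat\theta_n$ converges to $\theta$ a.s.*

For fixed $m$, this is the optimal rate even when the $Z_j$ are observed.

**Theorem 2** *Suppose moreover that $P(0<|D^l|\le u)\le Bu^{1/B}$ for all $l$ and $u>0$. For a given horizon $n$, the bound of Theorem 1 is attained by an estimator which uses the data only through $O((\ln n)^{p+6})$ running means.*

The extra condition holds for large $B$ if each variable has a bounded density or finitely many values. Restarting on periods of doubling length removes the need to know $n$.

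**Theorem 3** *Suppose $p=1$, $m\ge4$, and that the model belongs to $\mathcal M(B)$. Let $\Delta$ be the essential supremum of $|D|$. There are an estimator $\hat\beta_n$ and a number $\kappa_0\in(0,1)$ depending only on $B$ such that, for every drift,*

$$\|\hat\beta_n-\beta\|_4\le C\,P(|D|\ge\kappa_0\Delta)^{-3}\,n^{-1/2}.$$

The probability in this bound is positive for every model.

**Theorem 4** *Suppose $p=1$ and $m\le2$. There are two models in $\mathcal M(2)$, with bounded densities, such that no estimator of $\beta$ is consistent under both for every deterministic drift.*

## 3 Proofs

### 3.1 Estimation of a ratio

One cannot simply compare the expectations of $X/T$ and $Y/T$, since $E[1/T]=\infty$ when $Z$ has a density. The point of the next proof is that $T$ and $1/T$ have transforms of equal modulus. In the criterion, division by $T$ can therefore be replaced by multiplication.

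**Lemma 1** *If $X,Y,T\le A\,M(k)$ a.s., then $\|\hat\rho_n(f)-\rho(f)\|_4\le CA^3n^{-1/2}$.*

*Proof.* Divide $X,Y,T$ by $M(k)$, which leaves $\xi_n,\zeta_n$ unchanged. Then $E[Y]=E[T]=1$ and $\rho(f)=E[X]$. Since $T$ is independent of $(X,Y)$, the expectations of $\xi_n$ and $\zeta_n$ are $\varphi_X\overline{\varphi_T}$ and $\varphi_Y\overline{\varphi_T}$. Let

$$\varepsilon=\|\xi_n-\varphi_X\overline{\varphi_T}\|_w+\|\zeta_n-\varphi_Y\overline{\varphi_T}\|_w .$$

Jensen's inequality in $t$ and the moment bound for means of bounded i.i.d. variables give $E[\varepsilon^8]\le Cn^{-4}$.

The candidate $(A,X,Y)$ has $Q\le\varepsilon$. The chosen candidate $(a,U,V)$ thus satisfies $J\le2A(\varepsilon+n^{-1/2})$. Moreover,

$$\|\varphi_T(\varphi_U\varphi_Y-\varphi_V\varphi_X)\|_w=\|\overline{\varphi_T}(\varphi_U\varphi_Y-\varphi_V\varphi_X)\|_w\le Q+\varepsilon. \tag{1}$$

The characteristic function of the Cauchy law gives

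$$x=\int x^{it}\,w(dt),\qquad 0\le x\le1. \tag{2}$$

Form the products $UYT$ and $VXT$ with independent factors. They lie in $[0,v]$, where $v=aA^2$, and their expectations are $E[U]$ and $E[X]$. Applying (2) to these products divided by $v$,

$$E[U]-E[X]=v\int v^{-it}\,\varphi_T(\varphi_U\varphi_Y-\varphi_V\varphi_X)\,dw .$$

By (1),

$$|E[U]-E[X]|\le aA^2(Q+\varepsilon)\le A^2J\,(1+\sqrt n\,\varepsilon)\le2A^3n^{-1/2}(1+\sqrt n\,\varepsilon)^2. \tag{3}$$

Taking the $L^4$ norm ends the proof. ∎

### 3.2 Proof of Theorem 1

Call a quantity indexed by $k$ *well estimated* if it has an estimator, independent of the drift, with $L^4$ error at most $C^{1+|k|}n^{-1/2}$.

Since $|D^l|\le2B$, Jensen's inequality and (H2) give

$$1\ge\frac{M(k)}{(2B)^{|k|}}\ge E\Big[\Big(\prod_l\frac{|D^l|}{2B}\Big)^{|k|}\Big]\ge c^{|k|}. \tag{4}$$

By Lemma 1 with $A=c^{-|k|}$, the ratio $\rho(f)$ is well estimated for every statistic of degree $k$. We estimate $\alpha=P(S=1)$ by a frequency.

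**Step 1: the moments.** Let $(e_l)$ be the canonical basis. Set $\gamma_l=M(e_l)$ in case (a) and $\gamma_l=|\mathrm{Cov}(S,Z^l)|$ in case (b). For $k_l\ge1$, define

$$r_{k,l}=\gamma_lM(k-e_l)/M(k).$$

In case (a), independence gives $r_{k,l}=\rho\big(|D_{12}|^{k-e_l}|D_{34}^l|\big)$.

In case (b), $E[(S_3-\alpha)D^l_{32}\mid Z_1,Z_2]=\mathrm{Cov}(S,Z^l)$, so that

$$r_{k,l}=\Big|\rho\big(|D_{12}|^{k-e_l}S_3D^l_{32}\big)-\alpha\,\rho\big(|D_{12}|^{k-e_l}D^l_{32}\big)\Big| .$$

In each case only the first $m-2$ observations are involved, so $r_{k,l}$ is well estimated. By (4) it lies in a known interval $[C^{-|k|},C^{|k|}]$. Projecting its estimator on this interval shows that $\ln r_{k,l}$ is well estimated.

The variables are standardized, so $M(2e_l)=2$. Therefore

$$\gamma_l^2=2\,r_{e_l,l}\,r_{2e_l,l},\qquad \ln M(k)=\ln M(k-e_l)+\ln\gamma_l-\ln r_{k,l}.$$

Iterating $|k|$ times, we see that $\ln M(k)$ is well estimated. Capping its estimator at $|k|\ln(2B)$ and exponentiating, so is $M(k)$. The resulting estimator is bounded by $(2B)^{|k|}$, hence $E[f]=\rho(f)M(k)$ is well estimated for every statistic of degree $k$.

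**Step 2: three entire functions.** For $x\in\mathbb R^p$, define

$$\Phi(x)=E[S_1(1-S_2)e^{-x'D/2}],\quad G(x)=E[(1-S_1)e^{x'D}],\quad H(x)=E[(1-S_1)D_{13}e^{x'D}].$$

The constant terms of $\Phi$ and $G$ are estimated by frequencies. Every other coefficient of $x^k$ in $\Phi$, $G$ or $H^l$ has the form $E[f]/k!$, where $f$ is a statistic of degree $k$ or $k+e_l$.

Let $\hat\Phi,\hat G,\hat H$ be the polynomials obtained by estimating the coefficients with $|k|\le d_n=\lceil\ln n\rceil+1$. Let $\eta$ be the largest error on these functions and their first derivatives over the ball $\|x\|\le B$. We have

$$\sum_k\frac{C^{|k|}}{k!}=e^{pC},\qquad \sum_{|k|>d_n}\frac{C^{|k|}}{k!}\le e^{-d_n}e^{epC},$$

so Minkowski's inequality gives $\|\eta\|_4\le Cn^{-1/2}$.

**Step 3: the slopes.** Given $(Z_1,Z_2)$, the probabilities of $(S_1,S_2)=(1,0)$ and $(0,1)$ have ratio $e^{\beta'D}$. Exchanging the two observations yields the matched-pair identity

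$$E[S_1(1-S_2)\,g(D)]=E[S_1(1-S_2)\,e^{-\beta'D}g(-D)]. \tag{5}$$

With $g(D)=De^{-\beta'D/2}$, it gives $\nabla\Phi(\beta)=0$. By (H1), the Hessian of $\Phi$ on the ball is at least $cE[DD']$, and so at least a positive multiple of the identity.

Let $\hat\beta_n$ be a measurable minimizer of $\hat\Phi$ on the ball. Then $\nabla\hat\Phi(\hat\beta_n)'(\hat\beta_n-\beta)\le0$, whence

$$c\|\hat\beta_n-\beta\|^2\le\nabla\Phi(\hat\beta_n)'(\hat\beta_n-\beta)\le C\eta\,\|\hat\beta_n-\beta\|.$$

Thus $\|\hat\beta_n-\beta\|\le C\eta$. The ball may be intersected with any closed convex set containing $\beta$, such as a LASSO constraint.

**Step 4: the intercept.** Let $\Psi(x)=E[(1-S)e^{x'Z}]$. Then $\Psi(0)=1-\alpha$ and $\Psi(\beta)=e^{-\beta_0}\alpha$. Since $E[Z_3]=0$, we have $H/G=\nabla\ln\Psi$, which is a form of the identity of Kotlarski (1967). Therefore

$$\beta_0=\ln\frac{\alpha}{1-\alpha}-\int_0^1\frac{\beta'H(t\beta)}{G(t\beta)}\,dt .$$

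By (H1), $c\le\alpha\le1-c$. On the ball, $c\le G\le C$, $\|H\|\le C$, and both functions are $C$-Lipschitz. Project the estimates of $\alpha,G,H$ on these ranges and substitute them, with $\hat\beta_n$, in the formula. The error is at most $C(\eta+|\hat\alpha-\alpha|)$.

This proves the bound. Since $\sum_nE\|\hat\theta_n-\theta\|^4<\infty$, almost sure convergence follows. ∎

### 3.3 Proof of Theorem 2

We replace $w$ by a measure with small finite support. We may suppose $n$ large. Let $L=(\ln n)^3$, $\ell=7L$ and $t_j=2\pi j/\ell$ for $j\in\mathbb Z$.

We use the classical smooth cutoff obtained by infinite convolution. Let $\Theta=\sum_{j\ge1}W_j/j^2<2$, with $W_j$ independent and uniform on $[0,1]$, and let $\chi(u)=e^uP(\Theta\ge u)$. Its Fourier transform is

$$\hat\chi(t)=\frac{E[e^{(1-it)\Theta}]}{1-it}.$$

The $j$-th factor of this expectation has modulus at most $e^{1/j^2}\min(1,2j^2/|t|)$. Hence $|\hat\chi(t)|\le C\,2^{-\sqrt{|t|}/2}$. The Fourier series of the $\ell$-periodization of $\chi$ gives

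$$e^u=\frac{1-e^{-\ell}}{\ell}\sum_j\hat\chi(t_j)e^{it_ju},\qquad 2-\ell\le u\le0 .$$

The moduli of the coefficients have sum at most $C$, and those with $|t_j|>L$ have sum at most $C/n$. So there are a probability $w_n$ on the $O(L^2)$ points $|t_j|\le L$ and a function $\psi_n$, $|\psi_n|\le C$, such that

$$\Big|x-\int x^{it}\psi_n\,dw_n\Big|\le C/n\qquad\text{for }x\in\{0\}\cup[e^{-6L},1]. \tag{6}$$

On all of $[0,1]$, the left side is at most $C$.

Use $w_n$ in place of $w$. Keep only the candidates with $a\le e^L$ for which $U$ and $V$ each fall in $(0,e^{-L})$ with probability at most $1/n$.

Section 3.2 uses only degrees $|k|\le\ln n+3$, so $A=c^{-|k|}\le e^L$. A nonzero value of the normalized $X$, $Y$ or $T$ is a product of $|k|$ factors $|D_{ij}^l|$ divided by $M(k)\le(2B)^{|k|}$. It can be below $e^{-L}$ only if some factor is below $\exp(-(\ln n)^2/2)$. By assumption, this has probability at most $1/n$. Thus $(A,X,Y)$ is still a candidate.

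Each of $UYT/v$ and $VXT/v$ lies outside the set in (6) with probability at most $3/n$. Using (6) instead of (2), we obtain

$$|E[U]-E[X]|\le CaA^2(Q+\varepsilon+1/n)\le CA^2J\,(1+\sqrt n\,\varepsilon).$$

Lemma 1 follows as in (3), and Section 3.2 is unchanged. It involves $O((\ln n)^p)$ statistics, each recorded at $O((\ln n)^6)$ frequencies. ∎

### 3.4 Proof of Theorem 3

With four observations, Step 1 is no longer available. The logistic link will relate moments of different degrees in its place.

Let $D_\pm$ be the positive and negative parts of $D$, with $D_\pm^0=1_{\{\pm D>0\}}$. For $k\ge0$, define

$$\rho_k^\pm=E[S_1(1-S_2)D_\pm^k]/M(k).$$

The variable $D$ is symmetric, $|D|\le2B$, $E[D^2]=2$, and $P(S_1=1,S_2=0\mid Z_1,Z_2)\ge c$. Hence $c\le\rho^\pm_k\le1$ for all $k$. In this subsection, let $L=2B^2$ and $\kappa=1-e^{-L}$.

**Lemma 2** *For two models in $\mathcal M(B)$ with $p=1$, the second marked by a tilde,*

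$$|\tilde\beta-\beta|\le C\delta,\qquad \delta=\sum_{k\ge0}\kappa^k\big(|\tilde\rho_k^+-\rho_k^+|+|\tilde\rho_k^--\rho_k^-|\big).$$

*Proof.* Let $q_k=\rho_k^+/\rho_k^-$, so that $\sum_k\kappa^k|\tilde q_k-q_k|\le C\delta$. By (5),

$$q_k=\frac{E[S_1(1-S_2)D_-^ke^{\beta D_-}]}{E[S_1(1-S_2)D_-^k]}.$$

In particular, $q_0-1$ has the sign of $\beta$ and modulus at least $c|\beta|$. This settles the case $\beta\tilde\beta\le0$. Changing $Z$ to $-Z$ in both models if necessary, suppose $\beta,\tilde\beta>0$.

*A linear equation.* Let $\nu_k=\beta^kE[S_1(1-S_2)D_-^k]$. Then

$$q_k=\sum_{j\ge0}\frac{\nu_{k+j}}{j!\,\nu_k}.$$

By the Cauchy–Schwarz inequality, $\nu_{k+1}/\nu_k$ is nondecreasing, so

$$c\beta\le\nu_{k+1}/\nu_k\le L. \tag{7}$$

Thus $y_k=\ln(\tilde\nu_k/\nu_k)$ has bounded increments.

Let $\Lambda(x,y)=\int_0^1x^ty^{1-t}dt$. This logarithmic mean is increasing in each argument, homogeneous of degree one, and satisfies $x-y=\Lambda(x,y)\ln(x/y)$. Therefore

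$$\tilde q_k-q_k=\sum_{j\ge1}\lambda_{k,j}(y_{k+j}-y_k),\qquad \lambda_{k,j}=\frac1{j!}\Lambda\Big(\frac{\tilde\nu_{k+j}}{\tilde\nu_k},\frac{\nu_{k+j}}{\nu_k}\Big). \tag{8}$$

By (7), $\lambda_{k,j+1}\le L\lambda_{k,j}/(j+1)$, and so

$$\sum_{i\ge j}\lambda_{k,i}\le e^L\lambda_{k,j},\qquad \lambda_k:=\sum_{j\ge1}\lambda_{k,j}\ge\lambda_{k,1}\ge c\Lambda(\tilde\beta,\beta). \tag{9}$$

Consider the Markov chain on $\mathbb N$ which jumps from $k$ to $k+j$ with probability $\lambda_{k,j}/\lambda_k$. By (8), the expected increment of $y$ from $k$ is $g_k=(\tilde q_k-q_k)/\lambda_k$.

For $a\in\{0,2\}$ and $K>2$, let $N_a(K)$ be the first site at least $K$ visited by the chain started at $a$. It is reached in at most $K$ jumps. Optional stopping gives

$$E[y_{N_a(K)}]=y_a+\sum_{k<K}g_k\,P_a(k\text{ is visited}). \tag{10}$$

*A Doeblin coupling.* Construct both chains site by site from the same independent uniform variables $W_s$. If the last site visited before $s$ is $k$, let $s$ be visited when

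$$W_s\le\lambda_{k,s-k}\Big/\sum_{i\ge s-k}\lambda_{k,i}.$$

By (9), this threshold is at least $e^{-L}$. Both chains therefore visit $\tau=\min\{s\ge3:W_s\le e^{-L}\}$ and coincide from there on. Moreover, $P(\tau>k)\le\kappa^{k-2}$.

We have $N_0(K)=N_2(K)$ when $\tau\le K$, and both overshoots $N_a(K)-K$ are dominated by a geometric variable of parameter $e^{-L}$. As $y$ has bounded increments, the difference between the two left sides of (10) tends to $0$ as $K\to\infty$. Hence

$$|y_2-y_0|\le\sum_k\kappa^{k-2}|g_k|\le C\delta/\Lambda(\tilde\beta,\beta).$$

Finally, $M(2)=2$ gives $\nu_2/\nu_0=2\beta^2\rho_2^-/\rho_0^-$. Thus $|y_2-y_0-2\ln(\tilde\beta/\beta)|\le C\delta$. Multiplying by $\Lambda(\tilde\beta,\beta)\le B$ proves the lemma. ∎

We now prove the theorem. Estimate $\rho_0^\pm$ by frequencies. For $k\ge1$, estimate $\rho_k^\pm$ by the process of Section 2.2, projected on $[0,1]$. Choose a model in $\mathcal M(B)$ whose sequence $(\rho_k^\pm)$ is closest to the estimated one, up to $1/n$, for the weighted distance of Lemma 2. Let $\hat\beta_n$ be its slope.

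Lemma 1 applies with $A_k=\Delta^k/M(k)$, which the process does not need to know. Together with Lemma 2 and the triangle inequality, it gives

$$\|\hat\beta_n-\beta\|_4\le Cn^{-1/2}\sum_{k\ge0}\kappa^kA_k^3 .$$

With $\kappa_0=\kappa^{1/6}$, we have $A_k\le\kappa^{-k/6}/P(|D|\ge\kappa_0\Delta)$, and the result follows. ∎

### 3.5 Proof of Theorem 4

It suffices to treat $m=2$. Take $Z$ symmetric with a density, $\beta_0=0$ and $\beta>0$. Then $P(S=1)=1/2$, and by exchangeability the law of $(\mathrm{sign}\,D,S_1,S_2)$ is determined by

$$F(\beta)=E|h(\beta Z_1)-h(\beta Z_2)|.$$

This function is continuous and equivalent to $\beta E|D|/4$ as $\beta\to0$.

Let $Z$ be uniform on $[-\sqrt3,\sqrt3]$, so that $E|D|=2/\sqrt3$. Let $\tilde Z$ be the standardized sum of a random sign and a small independent symmetric uniform variable, so that $E|\tilde D|$ is close to $1$. For small $\beta$, we have $\tilde F(\beta)<F(\beta)<\tilde F(2\beta)$. Hence $\tilde F(\tilde\beta)=F(\beta)$ for some $\tilde\beta\in(\beta,2\beta)$.

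Draw the drift independently of the data, with all $\ln\sigma_n$ and $\mu_n$ independent and uniform on $[0,A_n]$ and $[0,A_ne^{A_n}]$ respectively. A batch is equivalent to

$$\big(\mathrm{sign}\,D,\ S_1,\ S_2,\ \ln\sigma_n+\ln|D|,\ \mu_n+\sigma_nZ_1\big).$$

Replacing the last component by $\mu_n$, and then the fourth by $\ln\sigma_n$, changes its law by at most $\big(2+E\big|\ln|D|\big|\big)/A_n$ in total variation. The resulting law is the same for both models.

With $A_n=A2^n$ and $A$ large, the laws of the two infinite streams are therefore at distance less than $1/2$. An estimator consistent for every deterministic drift would, by dominated convergence, be consistent under both laws. Their distance would then be $1$, a contradiction. ∎

## Conclusion

We have shown that, for bounded non-degenerate variables, a logistic model in standardized data can be estimated at the parametric rate although no expectation or variance of the stream can be estimated consistently. Six observations per batch suffice in general, five when each variable is correlated with the response, and four for the slope of a single variable. Two do not suffice.

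We have not settled batches of three, nor batches of four for the intercept or for several variables. Our constants are large, and we make no claim about computing time or numerical performance.

## References

Brenner Miguel, S., F. Comte, and J. Johannes (2021). Linear functional estimation under multiplicative measurement errors. arXiv:2111.14920.

Breslow, N. E. and N. E. Day (1980). *Statistical Methods in Cancer Research, Volume I*. Lyon: IARC.

Capitao-Miniconi, J., É. Gassiat, and L. Lehéricy (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

Chiley, V. et al. (2019). Online normalization for training neural networks. arXiv:1905.05894.

Duarte, K., J.-M. Monnez, and E. Albuisson (2018). Sequential linear regression with online standardized data. *PLoS ONE 13*(1).

Ioffe, S. and C. Szegedy (2015). Batch normalization: accelerating deep network training by reducing internal covariate shift. *Proceedings of ICML*.

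Johannes, J. and M. Siebel (2026). Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math. 20*, 69–76.

Lalloué, B., J.-M. Monnez, and E. Albuisson (2019). Streaming constrained binary logistic regression with online standardized data. Conference paper; extended version in *J. Appl. Stat. 49* (2022).

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

Petrov, A. A. (1956). Verification of statistical hypotheses on the type of a distribution based on small samples. *Theory Probab. Appl. 1*, 223–245.

Prokhorov, Yu. V. (1965). On a characterization of a class of probability distributions by distributions of some statistics. *Theory Probab. Appl. 10*, 438–445.

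Xu, G., H. Liu, L. Tong, and T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process. 43*, 2982–2993.

Zinger, A. A. (1979). On the question of stability estimation in the problem of reconstructing the type of distribution. *Zap. Nauchn. Sem. LOMI 87*, 7–17.

Zinger, A. A. and A. M. Kagan (1976). A note on the problem of reconstructing the type of a distribution. *Teor. Veroyatnost. i Primenen. 21*, 398–401.

## Résumé

Nous considérons un modèle logistique à variables standardisées lorsque les espérances et les variances changent arbitrairement d'un lot au suivant. Pour des variables bornées et non dégénérées, le paramètre s'estime à la vitesse $n^{-1/2}$ à partir de $n$ lots de six observations, ou de cinq si chaque variable est corrélée à la réponse. Sous une condition sur les valeurs presque égales, un nombre polylogarithmique de moyennes récursives suffit alors. Avec une seule variable bornée, quatre observations par lot suffisent pour la pente, tandis que deux ne permettent pas en général une estimation convergente.
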